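# The Price of Discarding Data in Lifelong Learning with Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pentina and Urner showed that $n$ tasks of effective dimension $k$, realizable in a class of VC-dimension $d$, can each be learned to error $\epsilon$ from $\tilde O((nk+dk^2)/\epsilon)$ examples in total. Their learner keeps only $k$ hypotheses, and it needs the discrepancy between the marginals to be below $\epsilon/(8k)$. Counting parameters suggests that $dk^2$ should be $dk$. We show that it cannot be improved in the worst case. For large $k$, for $d\ge Ck\log k$, and with effective dimension measured at a fixed fraction of $\epsilon$, we construct a class that requires $\Omega((nk+d\min\{n,k^2\})/\epsilon)$ examples. This holds for every learner that keeps $2^{cd/\log k}$ bits and $d$ raw examples between tasks, even when the marginals, which may differ, have discrepancy zero. On the sequences that force the quadratic term, a buffer of $dk$ examples saves a factor of $k$, up to logarithms. The discrepancy condition is also tight up to a constant. For $\epsilon\le c/k^2$ and $d\ge Ck\log n$, discrepancy $O(\epsilon/k)$ can force every learner to use $\Omega(nd/\epsilon)$ examples.

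## 1 Introduction

An agent that learns over a long time has to decide what to remember. Training sets are large and learned predictors are small, so it is tempting to keep only the predictors. But the data of an old task can also constrain structure that this task shares with future ones, in ways that its predictor does not record. It is natural to ask how many additional examples an agent needs because it has thrown this data away.

The question does not arise in Baxter's model [2], where all training sets are available together. Balcan *et al.* [3] studied a streaming model for halfspaces under isotropic log-concave marginals, with an error guarantee for each task. Pentina and Urner [1] extended it to arbitrary classes by combining stored hypotheses through weighted majority votes. Their algorithm learns at most $k$ base hypotheses, where $k$ is the *effective dimension* of the task sequence. The errors of the voters can add up, so each is learned to accuracy about $\epsilon/k$. The representation therefore costs $\tilde O(dk^2/\epsilon)$ examples, although it consists of only $k$ members of a class of VC-dimension $d$.

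The extra factor of $k$ looks like an artifact of the algorithm. A learner could instead acquire the base hypotheses roughly and refine them on later tasks. In this work we show that, in the worst case, no strategy of this or any other kind removes the factor, unless the learner stores many raw examples or has a memory exponential in $d/\log k$.

**Summary of our work** We let the learner perform any computation and output any predictor. We only restrict what it carries between tasks, to $M$ bits and $B$ raw examples. Our main result (Theorem 2) is the lower bound
$$\Omega\left(\frac{nk}{\epsilon}+\frac d\epsilon\min\left\{n,\frac{k^2}{1+B/d}\right\}\right)$$
for a class of size at most $2^d$, when $k$ is large, $d\ge Ck\log k$, $M\le 2^{cd/\log k}$ and $B\le dk$. The hard sequences satisfy all assumptions of [1] and have discrepancy zero. For $B\le d$ this determines the worst-case sample complexity up to logarithmic factors. Section 4.2 shows that the dependence on $B$ is nearly tight for these sequences.

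The main difficulty is to hide information while respecting the assumptions. The effective dimension concerns *all* subsequences, so we cannot designate a few base tasks. Zero discrepancy fixes *all* pairwise correlations between hypotheses, including those between a target and its voters. We therefore encode a label in whether the voters act independently or in unison. A majority vote can usually detect this, while pairwise correlations reveal nothing about it.

Finally, Section 5 shows that for $\epsilon\le c/k^2$ and $d\ge Ck\log n$, relaxing the discrepancy condition of [1] by a constant factor can remove the benefit of transfer, even with unlimited memory.

## 2 Related Work

**Lifelong learning.** The closest lower bound is due to Cao *et al.* [4]. For shared linear features they prove an upper bound of $\tilde O((nk+dk^{1.5})/\epsilon)$. They match it for learners that access the tasks through a black box, which may return any sufficiently accurate hypothesis. Our bounds apply to learners that see the examples themselves. Wang *et al.* [5] give upper bounds for general representation classes by running multi-task ERM on stored data. Chen *et al.* [6] bound from below the memory needed to remain accurate on *earlier* tasks, regardless of the sample size. Our learner may forget how to solve earlier tasks, and we measure the cost to *later* ones. We know of no previous lower bound that matches the guarantee of [1].

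**Learning with bounded memory.** Memory limits are known to increase the sample complexity of single problems [7, 8, 9, 10]. The game in our Lemma 4 is a relative of Shamir's hide-and-seek problem [7], with the addition that the player can keep selected inputs in full. Letting a short key point into a public random table that is too large to store is the idea of Maurer's bounded-storage model [11]. We also use the argument behind the leftover hash lemma [12] and, in Section 5, the classical binary-search adversary for thresholds [13].

## 3 Formal Setting

### 3.1 General notation and background

Hypotheses map a domain $\mathcal X$ to $\{-1,1\}$. A task $\langle D,h^*\rangle$ consists of a distribution $D$ on $\mathcal X$ and a target $h^*$ from a known class $\mathcal H$. We write $d_D(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)]$, so the error of a predictor $g$ is $d_D(g,h^*)$. The *discrepancy* of two marginals is
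$$\mathrm{disc}_{\mathcal H}(D,D')=\sup_{h,h'\in\mathcal H}|d_D(h,h')-d_{D'}(h,h')|.$$
The discrepancy of a task sequence is the maximum over all pairs of its marginals.

The set $\mathrm{MV}(h_1,\dots,h_m)$ consists of the signs of real linear combinations of $h_1,\dots,h_m$. As in [1], there is no constant term. The value of $\mathrm{sign}(0)$ will not matter.

### 3.2 Lifelong learning

**Definition 1** ([1]). *A task sequence is $\gamma$-separated if each target $h_j^*$ is at $d_{D_j}$-distance more than $\gamma$ from every member of $\mathrm{MV}(h_1^*,\dots,h_{j-1}^*)$. The $\gamma$-effective dimension of a sequence is the maximum length of a $\gamma$-separated subsequence.*

**Definition 2.** *A learner receives $n$ tasks in order. On task $j$ it draws labeled examples until it decides to stop, and then outputs an arbitrary predictor $g_j$. It knows $j$ and all parameters, and has permanent access to a random tape.*

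*It is an $(M,B)$-learner if all it passes to the next task is a string of $M$ bits and a buffer of at most $B$ labeled examples. These are chosen from the previous buffer and the examples just drawn.*

*A learner solves a family of sequences with $N$ examples if, on each of them, with probability at least $2/3$ it draws at most $N$ examples in total and every $g_j$ has error at most $\epsilon$.*

There is no limit on memory within a task, and buffered examples do not count towards $M$.

**Theorem 1** (Theorem 2 in [1]). *Let $\mathrm{VC}(\mathcal H)\le d$ and $\gamma\le\epsilon/4$. A learner that keeps at most $k$ members of $\mathcal H$ solves all sequences of $\gamma$-effective dimension at most $k$ and discrepancy less than $\epsilon/(8k)$ with $\tilde O((nk+dk^2)/\epsilon)$ examples.*

From now on we fix any $\zeta\in(0,1/4]$ and let $\gamma=\zeta\epsilon$. The symbols $c$ and $C$ denote a sufficiently small and a sufficiently large positive constant. All constants depend only on $\zeta$.

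## 4 Construction and complexity bounds

### 4.1 The construction

The tasks share a collection of secret *keys*. Each target holds a $\Theta(1/k)$ fraction of them, and reveals information about them directly on only an $O(\epsilon/k)$ fraction of its examples. The labels that matter for accuracy are obtained by looking up all the keys in random *tables*. The tables are part of the instances and change with every task. A learner that knows the keys needs no further examples. A learner that discards the tables learns almost nothing about the keys from the lookups.

**Parameters.** Let $\rho=20\epsilon$ and $\alpha=\zeta/200$, so that $\gamma=10\alpha\rho$. Let $\beta\le\alpha$ be a fixed power of $1/2$, and let $\mu=(1+\alpha)^{-1/2}$. Fix an integer $G$ with
$$e^{-\beta G}\le\alpha\qquad\text{and}\qquad 5e^{-G(1-\mu)^2/16}\le\alpha .$$
Put $w=\lfloor k/(3G)\rfloor$ and $p=2Gw$. Given a number $\bar n\ge2$ of task indices, put
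$$t=\lceil 3G^2\alpha^{-2}\ln\bar n\rceil,\qquad s=\lfloor d/(3tw)\rfloor,\qquad L=ws .$$
A *slot* is a pair $(r,l)\in[t]\times[w]$, and $r$ is its *row*. A *coordinate* is a triple $a=(r,l,m)\in A=[t]\times[w]\times[s]$, and it belongs to the slot $(r,l)$. If $d\ge Ck\log\bar n$, then $s\ge1$ and $d/6\le|A|=tL\le d/3$.

Each index $i\in[\bar n]$ has a map $\kappa_i:[t]\to[w]$, chosen in Lemma 1 below. We say that $i$ *carries* the slots $(r,\kappa_i(r))$.

In this section $\bar n=w^2$. We fix a coloring $\chi:[\bar n]\to[w]$ that uses each color $w$ times. We also set
$$\eta=\frac{2\beta(1+\beta)}{w},\qquad \nu=1-\frac{4\beta}{w},\qquad \omega=4\nu(1+\alpha),\qquad q=2M+2d^3 .$$
Note that $4\eta\le1/w$ and $2\le\omega\le5$.

A random *table* is a function $\{0,1\}^L\to\{\pm1\}$ whose values are uniform and $q$-wise independent. A random *mask* is such a function whose values are pairwise independent and equal to $1$ with probability $\beta$. We obtain them from the leading bits of random polynomials over $\mathbb F_{2^L}$, of degree less than $q$ and at most $1$ respectively. Their descriptions have $qL$ and $2L$ bits.

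**The class and the marginals.** A hypothesis is a triple $h=(i,z,u)$ of an index $i\in[\bar n]$, a vector $z\in\{\pm1\}^A$, and strings $u_1,\dots,u_t\in\{0,1\}^L$. Thus $|\mathcal H|\le w^2 2^{2tL}\le2^d$.

The marginal $D_j$ is specified by tables $F_{j,a}$, $a\in A$. It produces four kinds of instances, each with probability $\rho$ times the weight listed below. The remaining mass, at least $1-7\rho$, lies on a *trivial* point that all hypotheses label $-1$.

A nontrivial instance records its kind, its *owner* $j$, and all random choices listed for it. These choices are independent, and the $\sigma_i$ are uniform signs. The domain consists of all possible such descriptions and the trivial point. The rules below define the output of $h=(i,z,u)$.

1. **Query** (weight $1$). Draw a uniform coordinate $a=(r,l,m)$, a uniform sign $b$ and masks $e_0,\dots,e_{\bar n}$. The instance also contains the table $F=F_{j,a}$.
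   - If $i=j$, the output is $bz_a$.
   - If $i\ne j$ and $i$ does not carry $(r,l)$, it is $-1$.
   - If $i\ne j$ and $i$ carries $(r,l)$, it is $e_i(u_r)$ when $bF(u_r)=1$, and $e_0(u_r)$ when $bF(u_r)=-1$.

2. **Leak** (weight $4\eta$). Draw a uniform row $r$ and functions $\phi_1,\dots,\phi_w:\{0,1\}^L\to\{\pm1\}$. With probability $2\beta/(1+\beta)$, $\phi_l$ is a constant uniform sign. Otherwise its values are uniform and pairwise independent. If $i=j$, the output is $\phi_{\kappa_i(r)}(u_r)$. Each other index $i$ uses the same formula with probability $1/2$, and otherwise outputs $\sigma_i$.

3. **Bulk** (weight $\omega$). Draw a uniform coordinate $a$ and signs $\psi_1,\dots,\psi_w$ of mean $\mu$. If $i=j$, the output is $\psi_{\chi(i)}$. Each other index $i$ outputs $\psi_{\chi(i)}$ with probability $1/2$, outputs $\sigma_iz_a$ with probability $1/\omega$, and otherwise outputs $\sigma_i$.

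4. **Color** (weight $\nu\alpha$). Draw uniform signs $\psi_1,\dots,\psi_w$. The output is $-1$ if $i=j$, and $\psi_{\chi(i)}$ otherwise.

In kinds 2 and 3, the formula is chosen once per index and the choice is recorded in the instance. The queries make learning hard. The other three kinds cancel the discrepancy.

**The random sequence.** Draw independent uniform keys $\theta_{r,l}\in\{0,1\}^L$ and independent random tables $F_{j,a}$. For $j\le\bar n$, task $j$ has marginal $D_j$ and target $h_j^*=(j,z^{(j)},u^{(j)})$, where
$$z^{(j)}_{a}=F_{j,a}(\theta_{r,l})\ \text{ for } a=(r,l,m),\qquad u^{(j)}_r=\theta_{r,\kappa_j(r)} .\tag{1}$$

The following theorem is proved in Section 4.3.

**Theorem 2.** *Let $k\ge C$, $d\ge Ck\log k$, $\epsilon\le c$ and $M\le2^{cd/\log k}$. There is a class $\mathcal H$ with $|\mathcal H|\le2^d$, on instances of $\mathrm{poly}(d,M)$ bits, such that the following holds for all $n\ge1$ and $0\le B\le dk$. If an $(M,B)$-learner solves all sequences of $n$ tasks with $\gamma$-effective dimension at most $k$ and discrepancy zero with $N$ examples, then*
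$$N\ \ge\ \frac c\epsilon\left(nk+d\min\left\{n,\frac{k^2}{1+B/d}\right\}\right).$$

**Discussion** For a class of size $2^d$, the learner of Theorem 1 keeps $O(dk)$ bits. Solving the tasks separately takes $\tilde O(nd/\epsilon)$ examples and no memory. Hence, in the range of Theorem 2, with $M\ge2dk$ and $B\le d$, the worst-case sample complexity over such classes is
$$\tilde\Theta\big((nk+d\min\{n,k^2\})/\epsilon\big).$$
In particular, such a learner may gain nothing from transfer, beyond logarithmic factors, during the first $k^2$ tasks.

A vote over $m$ hypotheses can be described by $md+O(m^2)$ bits. So the bound covers learners that keep polynomially many votes of polynomial size, however they revise or retrain them.

### 4.2 Replay

The next statement shows that the quadratic term is caused by the loss of data.

**Proposition 1.** *Take the parameters of Theorem 2, with $n\le w^2$ and $d\le B\le dk$. There is a $(dk,B)$-learner that uses $O\big(\frac{d\log d}{\epsilon}\min\{n,dk^2/B\}\big)$ examples and, with probability at least $2/3$ over the sequence (1) and the examples, has error at most $\epsilon$ on its first $n$ tasks.*

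*Proof.* Split the slots into $O(dk/B)$ groups of size at most $\lfloor B/(2L)\rfloor$, and devote $2w$ consecutive tasks to each group. On each of these tasks draw $O(d\log d/\epsilon)$ examples. With probability at least $5/6$, every coordinate appears in a query of every such task, which reveals $z^{(j)}$.

From each task, buffer one query for every coordinate of the current group. After $2w$ tasks, the buffer holds the values of $2ws=2L$ independent tables at each key of the group. A wrong key matches all these values with probability $2^{-2L}$. So all keys are identified, except with probability $tw2^{-L}\le1/6$. Store the identified keys and empty the buffer. All keys together take $twL\le dk$ bits. Once they are known, the label of a query can be computed from its table without drawing examples.

In both stages the learner can label all instances except leaks, whose mass is at most $\rho/w\le\epsilon$. ∎

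Our proof of the second term of Theorem 2 uses only success on the random sequence (1). On this sequence, with $n=w^2$, the optimal number of examples is therefore $\tilde\Theta(d^2k^2/(B\epsilon))$ for $d\le B\le dk$ and $M\ge dk$. It falls from $dk^2/\epsilon$ to $dk/\epsilon$ as the buffer grows.

### 4.3 Analysis

Three lemmas show that the sequence (1) satisfies the assumptions. Two more limit what a learner can predict. We then prove Theorem 2.

For $P\subseteq[\bar n]$, let $n_P(r,l)$ be the number of indices in $P$ that carry $(r,l)$.

**Lemma 1.** *For any $\bar n\ge2$, the maps $\kappa_i$ can be chosen so that every $P\subseteq[\bar n]$ of size $p$ satisfies*
$$\frac1{tw}\sum_{r,l}(1-\beta)^{n_P(r,l)}\le2\alpha .$$

*Proof.* Choose all values $\kappa_i(r)$ independently and uniformly. For fixed $P$, the left side has expectation $(1-\beta/w)^p\le\alpha$. It depends on $tp$ of the values, and each changes it by at most $1/(tw)$. By McDiarmid's inequality it exceeds $2\alpha$ with probability at most $\exp(-\alpha^2tw/G)\le\bar n^{-3Gw}$. There are at most $\bar n^{2Gw}$ sets $P$. ∎

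**Lemma 2.** *For every choice of tables, the marginals $D_1,\dots,D_{\bar n}$ have discrepancy zero.*

*Proof.* Fix $h=(i,z,u)$ and $h'=(i',z',u')$. It suffices to show that $\mathbb E_{D_j}[hh']$ does not depend on $j$.

Let $S$ be the fraction of rows with $\kappa_i(r)=\kappa_{i'}(r)$. Let $T$ be the fraction of rows with both $\kappa_i(r)=\kappa_{i'}(r)$ and $u_r=u'_r$. Put
$$Z=\frac1{|A|}\sum_a z_az'_a,\qquad X=[\![\chi(i)=\chi(i')]\!],\qquad \Phi=\frac{2\beta S+(1-\beta)T}{1+\beta}.$$
We claim that the weight of each kind, times the conditional expectation of $hh'$ on that kind, is as follows.

| | $i=i'=j$ | $i=i'\ne j$ | $i\ne i'$, $j\in\{i,i'\}$ | $i\ne i'$, $j\notin\{i,i'\}$ |
|---|---|---|---|---|
| Query | $Z$ | $1-2\eta+2\eta\Phi$ | $0$ | $\nu+\eta\Phi$ |
| Leak | $4\eta\Phi$ | $2\eta+2\eta\Phi$ | $2\eta\Phi$ | $\eta\Phi$ |
| Bulk | $\omega$ | $\omega-1+Z$ | $2\nu(1+\alpha X)$ | $\nu(1+\alpha X)$ |
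| Color | $\nu\alpha$ | $\nu\alpha$ | $0$ | $\nu\alpha X$ |

*Queries.* The first entry is immediate. Given $a$ and $b$, a hypothesis with index other than $j$ outputs $1$ with probability $\beta$ if it carries the slot, and never otherwise. This does not depend on $b$, which gives the third entry.

If neither index is $j$, the same observation gives $\mathbb E[hh']=\nu+4\Pr[h=h'=1]$. Suppose that both indices carry the chosen slot. The probability that both output $1$ is:

- $\beta^2$ if $u_r\ne u'_r$, by pairwise independence;
- $\beta$ if $u_r=u'_r$ and $i=i'$;
- $(\beta+\beta^2)/2$ if $u_r=u'_r$ and $i\ne i'$, because $b$ decides whether they use the same mask.

For $i\ne i'$ we obtain $\nu+\frac4w\big(\beta^2(S-T)+\frac{\beta+\beta^2}{2}T\big)=\nu+\eta\Phi$. For $i=i'$ we have $S=1$, and we obtain $1-\frac{4\beta(1-\beta)}w(1-T)=1-2\eta(1-\Phi)$.

*Leaks.* We have $\mathbb E[\phi_{\kappa_i(r)}(u_r)\phi_{\kappa_{i'}(r)}(u'_r)]=T+\frac{2\beta}{1+\beta}(S-T)=\Phi$. So the four conditional expectations are $\Phi$, $(1+\Phi)/2$, $\Phi/2$ and $\Phi/4$.

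*Bulk and color.* On bulk instances, $\Psi:=\mathbb E[\psi_{\chi(i)}\psi_{\chi(i')}]=(1+\alpha X)/(1+\alpha)$. The four conditional expectations are $1$, $1-(1-Z)/\omega$, $\Psi/2$ and $\Psi/4$. On color instances they are $1$, $1$, $0$ and $X$.

This proves the claim. The first two columns have the same sum, and so do the last two. The trivial point has the same mass for all $j$. ∎

**Lemma 3.** *For every choice of keys and tables, the sequence (1) has $\gamma$-effective dimension at most $k$.*

*Proof.* Consider a subsequence of length $k+1\ge3Gw+1$, and let $P$ be its first $p$ indices. Among the next $Gw+1$ indices, some $G+1$ have the same color. Let $j$ be the last of these and $P_+$ the other $G$.

The set $P$ contains at least $2G$ colors. Choose $P_-\subseteq P$ of size $G$ whose colors are distinct and different from $\chi(j)$, and choose $i_0\in P_-$. Define
$$U=\sum_{i\in P_+}h_i^*-\sum_{i\in P_-}h_i^*,\qquad g=\mathrm{sign}\Big(2pU+\sum_{i\in P}h_i^*-(p-1)h_{i_0}^*\Big).$$
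This is a vote over predecessors of $j$ in the subsequence. If $U\ne0$, then $g=\mathrm{sign}(U)$. If $U=0$ and $h_{i_0}^*=-1$, then $g=1$ exactly when some voter in $P$ outputs $1$. In particular, $g$ is correct on the trivial point.

On a query, some index in $P_+\cup P_-$ carries the slot with probability at most $2G/w\le\alpha$. Otherwise $U=0$ and $h_{i_0}^*=-1$. All carriers of the slot hold the key $\theta_{r,l}$, and the label is $bF(\theta_{r,l})$.

- If the label is $-1$, the carriers all use the mask $e_0$. Then $g$ errs with probability at most $\beta\le\alpha$.
- If the label is $1$, they use independent masks. Then $g$ errs with probability $(1-\beta)^{n_P(r,l)}$.

By Lemma 1, the conditional error on queries is at most $4\alpha$.

On a bulk instance, condition on the label $y=\psi_{\chi(j)}$. The $2G$ signs in $U$ are then independent, and $\mathbb E[yU]=G(1-y\mu)/2\ge G(1-\mu)/2$. Hoeffding's inequality gives $\Pr[yU\le0]\le e^{-G(1-\mu)^2/16}\le\alpha/\omega$.

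Leak and color instances each have weight at most $\alpha$. Altogether $d_{D_j}(g,h_j^*)\le7\alpha\rho\le\gamma$, so the subsequence is not $\gamma$-separated. ∎

Next we isolate the problem of learning one key, as a game. A uniform secret $\theta\in\{0,1\}^L$ is drawn. In each round a deterministic player receives $s$ new *records* $o=(F_o,z_o)$, where $F_o$ is a fresh random table and $z_o=F_o(\theta)$.

After round $j$ the player keeps a state $W_j$ of $q/2$ bits and the records in a set $I_j$ of at most $\lambda$ positions. The set $I_j$ is determined by $W_j$, and is contained in the union of $I_{j-1}$ and the new positions. Let $V_j$ consist of $W_j$ and the kept records. The player computes $W_j$ from $V_{j-1}$ and the new records. Initially $W_0$ is fixed and $I_0$ is empty.

**Lemma 4.** *For every player, every $j$ and every function $\hat\theta$,*
$$\Pr[\hat\theta(V_j)=\theta]\le2^{\lambda-L}+j\Delta,\qquad\text{where }\Delta=2^{\lambda+s+1}\sqrt{q2^{-L}} .$$

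*Proof.* Let $\mathbb E_0$ refer to the experiment in which the $z_o$ are independent uniform signs. There $\theta$ is independent of everything the player sees. For a set $I$ of positions, let $R_I(v)=\prod_{o\in I}(1+z_oF_o(v))$. We show by induction that every function $f$ with values in $[0,1]$ satisfies
$$\mathbb E f(\theta,V_j)\le\mathbb E_0[R_{I_j}(\theta)f(\theta,V_j)]+j\Delta .\tag{2}$$
The lemma follows by taking $f=[\![\hat\theta(V_j)=\theta]\!]$ and using $R_{I_j}\le2^\lambda$.

For $j=0$ there is nothing to prove. For $j\ge1$, let $J$ be the set of new positions. Given $\theta$, the true law of the new records has density $R_J(\theta)$ with respect to their law under $\mathbb E_0$. Apply the induction hypothesis to the function of $(\theta,V_{j-1})$ obtained by averaging $f$ over one true round. This gives
$$\mathbb E f(\theta,V_j)\le\mathbb E_0[R_{I_{j-1}\cup J}(\theta)f(\theta,V_j)]+(j-1)\Delta .\tag{3}$$

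Each possible pair $\tau$ of consecutive states determines the kept set $I=I_j$ and the discarded set $K=(I_{j-1}\cup J)\setminus I_j$. Let $V^\tau$ consist of the second state of $\tau$ and the records in $I$. Whether or not $\tau$ occurs, define
$$Y_\tau=2^{-L}\sum_{v\in\{0,1\}^L}(R_K(v)-1)\,R_I(v)\,f(v,V^\tau).$$
Averaging over $\theta$ shows that the expectations on the right sides of (3) and (2) differ by $\mathbb E_0Y_{(W_{j-1},W_j)}\le\mathbb E_0\max_\tau|Y_\tau|$.

Fix $\tau$, and condition on the records in $I$ and on the signs $z_o$, $o\in K$. The terms of the sum are then $q$-wise independent, have mean zero, and are bounded in absolute value by $2^{\lambda+s}$. The $q$-th moment of their sum is the same as under full independence. Since $q$ is even, convexity bounds this moment by that of a sum of independent signs scaled by $2^{\lambda+s}$. Khintchine's inequality now gives
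$$(\mathbb E_0Y_\tau^q)^{1/q}\le2^{\lambda+s}\sqrt{q2^{-L}}=\Delta/2 .$$
There are at most $2^q$ pairs $\tau$. Hence $\mathbb E_0\max_\tau|Y_\tau|\le(\sum_\tau\mathbb E_0Y_\tau^q)^{1/q}\le\Delta$, which proves (2). ∎

The last lemma is the usual argument about unseen labels.

**Lemma 5.** *Consider a random sequence of $n$ tasks in which each $D_j$ gives mass $\rho/m$ to each of $m$ designated points. Suppose that the label of each designated point in task $j$ is a uniform sign, conditionally on the marginals and designated points of tasks $1,\dots,j$ and on all other labels that these tasks can produce. A learner that solves all realizations with $N$ examples has $N\ge nm/(100\epsilon)$.*

*Proof.* Halt the learner if it asks for more than $N$ examples, and let its remaining predictors be constant. In expectation it draws at most $\rho N$ designated points. If a designated point is not drawn in its task, its label does not affect the predictor. So the expected error, averaged over all $nm$ designated points, is at least $\frac12(1-\rho N/(nm))$.

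On success this average is at most $\epsilon/\rho=1/20$, so its expectation is at most $1/20+1/3<2/5$. Hence $\rho N\ge nm/5$. ∎

*Proof of Theorem 2.* It suffices to prove the two terms separately.

1\. *The term $nk/\epsilon$.* Take $k-1$ queries with owner $1$, sign $b=1$ and distinct coordinates. Let all marginals spread mass $\rho$ evenly over these points, and put the rest on the trivial point. Let the targets have index $1$ and independent uniform vectors $z$.

On the common support, the targets are nonzero vectors in $\mathbb R^k$. Among any $k+1$ of them, one is a linear combination of its predecessors. So the effective dimension is at most $k$, and Lemma 5 gives $N\ge n(k-1)/(100\epsilon)$.

2\. *Setup for the second term.* Let
$$n'=\min\big\{n,\lfloor w^2/(1+10^6B/d)\rfloor\big\}.$$
This is at least $1$, since $B\le dk$ and $k\ge C$. Use the first $n'$ tasks of (1), and repeat the last of them to reach length $n$. A separated subsequence cannot contain two copies of a task, so Lemmas 2 and 3 show that the sequence is admissible. We assume $N\le c\,n'd/\epsilon$ and derive a contradiction.

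Halt the learner just before it receives more than $N_0=\lfloor n'|A|/600\rfloor$ nontrivial examples, and let its remaining predictors be constant. By Markov's inequality, this happens within the first $N$ draws with probability at most $7\rho N/(N_0+1)\le1/100$. From now on we consider the halted learner.

For $j\le n'$ and $a\in A$, let $x_{j,a}$ be an independent test query from $D_j$ with coordinate $a$. If $g_j$ has error at most $\epsilon$, its conditional error on queries is at most $1/20$. Therefore
$$\frac1{n'|A|}\sum_{j,a}\Pr[g_j(x_{j,a})\ne h_j^*(x_{j,a})]\le\frac1{20}+\frac13+\frac1{100}<\frac25 .\tag{4}$$

3\. *Most keys receive little attention.* Let $\lambda=\lfloor L/20\rfloor$. We have $L\ge w$, $L\ge d/(6t)$ and $t=O(\log k)$. For suitable $c$ and $C$ it follows that
$$s\le L/30\le\lambda,\qquad n'\le2^{L/20},\qquad q\le2^{L/10}.\tag{5}$$

A leak of task $i$ with row $r$ is a leak *of the slot* $(r,\kappa_i(r))$. Its label depends only on the instance and on the key of that slot. The *records* of a slot are the pairs $(F_{i,a},z_a^{(i)})$ for its coordinates $a$, one for each position $(i,a)$. A labeled query is determined by its record, its sign and its masks.

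Given $j$ and $a$, let $\mathcal E_{j,a}$ be the event that none of the following occurs:

- (a) more than $\lambda$ leaks of the slot of $a$ are drawn in tasks $1,\dots,j$;
- (b) after some task before $j$, the buffer holds queries from more than $\lambda$ distinct records of that slot;
- (c) a query with coordinate $a$ is drawn in task $j$.

We bound the probability of each, averaged over $j$ and $a$.

For (a), the expected total number of leaks is at most $4\eta N_0\le N_0/w$. So the expected fraction of slots with more than $\lambda$ leaks is at most
$$\frac{N_0}{\lambda tw^2}\le\frac{n'L}{600\lambda w^2}\le\frac1{20}.$$

For (b), the number of records of a slot represented in the buffer starts at zero and grows by at most $s$ per task. If it ever exceeds $\lambda$, it has exceeded $\lambda/2$ at the end of at least $\lambda/(2s)$ tasks. Summed over tasks, the slot has then occupied at least $\lambda^2/(4s)$ buffer places, out of $n'B$. So the fraction of such slots is at most
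$$\frac{4sn'B}{\lambda^2tw}\le\frac{3600\,n'B}{w^2|A|}\le\frac1{20}.$$

For (c), the average is at most $N_0/(n'|A|)\le1/20$. Thus $\mathcal E_{j,a}$ fails with average probability at most $3/20$.

4\. *Such a key is hard to guess.* Fix $j$ and $a$, and let $\theta$ be the key of the slot of $a$. Generate in advance, for each task, an infinite stream of the random choices that define its instances, apart from the tables. Condition on these streams, on the signs and masks of the test queries, on the learner's tape, and on the keys and tables of all other slots. Only $\theta$ and the tables of its slot remain random. The learner depends on them only through the records of this slot and the labels of its leaks.

We describe the learner between tasks by a state with three parts:

- its $M$ bits;
- for each buffered example, its label, its task and its rank among the nontrivial examples of that task, or a symbol for the trivial point;
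- counters for the nontrivial examples and for the leaks of the slot.

This takes $M+O((B+1)\log d)\le q/2$ bits. The state and the buffered records of the slot determine the whole buffer. If the limit in (a) or (b) is exceeded, we switch permanently to a failure state that keeps no records. Let $V$ be the state and the kept records after task $j-1$.

For $y\in\{\pm1\}^\lambda$, run the same process with the successive entries of $y$ in place of the labels of the slot's leaks. This is a player in the game of Lemma 4. For every outcome, one of these $2^\lambda$ players produces the true $V$. By a union bound, $\theta$ can be guessed from $V$ with probability at most $2^\lambda(2^{\lambda-L}+n'\Delta)$.

Let $V'$ consist of $V$, the $s-1$ records of the slot in task $j$ other than that of $a$, and the labels of the first $\lambda$ leaks of the slot in the stream of task $j$, if there are any. The added tables are independent of $(\theta,V)$, and the rest of the added information has at most $\lambda+s$ bits. Using (5), we obtain
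$$\mathbb E\max_v\Pr[\theta=v\mid V']\le2^{2\lambda+s}(2^{\lambda-L}+n'\Delta)\le3\cdot2^{-3L/20}.\tag{6}$$

5\. *Its next lookup is hard to predict.* Write $F=F_{j,a}$, and let $b$ be the sign of $x_{j,a}$. The table $F$ is independent of $(\theta,V')$.

The variable $\Gamma=[\![\mathcal E_{j,a}]\!]\,b\,g_j(x_{j,a})$ is a function of $(V',F)$. Indeed, it is zero if $V$ is the failure state. Otherwise $(V',F)$ suffices to simulate task $j$ until the task ends or until (a) or (c) occurs.

The values of $F$ are pairwise independent uniform signs. So the Cauchy–Schwarz inequality and (6) give
$$\mathbb E[\Gamma F(\theta)]\le\mathbb E\Big|\sum_v\Pr[\theta=v\mid V']\,F(v)\Big|\le\Big(\mathbb E\sum_v\Pr[\theta=v\mid V']^2\Big)^{1/2}\le\frac1{20}.$$
The true label is $h_j^*(x_{j,a})=bF(\theta)$. Removing the conditioning, we get
$$\mathbb E[g_j(x_{j,a})\,h_j^*(x_{j,a})]\le\frac1{20}+\Pr[\mathcal E_{j,a}\text{ fails}].$$
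By step 3, the right side is at most $1/5$ on average. So the average error on test queries is at least $2/5$, which contradicts (4).

Hence $N>c\,n'd/\epsilon$. Since $w=\Theta(k)$, this is the second term, after decreasing $c$. Finally, an instance contains at most one table and $O(k^2)$ other objects of $O(d)$ bits each, so its length is $\mathrm{poly}(d,M)$. ∎

## 5 Lifelong learning with larger discrepancy

Theorem 1 requires discrepancy below $\epsilon/(8k)$. One might hope that a small multiple of $\epsilon$ suffices, since that is enough to transfer a single hypothesis. We show that, for small $\epsilon$, the factor $1/k$ is necessary even with unlimited memory. The idea is to replace the keys by thresholds, which supply a new independent bit for every task.

**Theorem 3.** *Let $k\ge C$, $n\ge2$, $d\ge Ck\log n$ and $\epsilon\le c/k^2$. There is a class with $\mathrm{VC}(\mathcal H)\le d$ for which the following holds. Any learner that solves all sequences of $n$ tasks with $\gamma$-effective dimension at most $k$ and discrepancy at most $C\epsilon/k$ with $N$ examples has $N\ge nd/(600\epsilon)$.*

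*Proof.* 1\. *Construction.* Use the slots and coordinates of Section 4.1 and the maps of Lemma 1, now with $\bar n=n$. A hypothesis is a triple $(i,z,u)$ with $i\in[n]$, $z\in\{\pm1\}^A$ and $u\in[0,1]^{[t]\times[s]}$. Given numbers $\tau_{j,a}$, the marginal $D_j$ draws a uniform coordinate $a=(r,l,m)$ and produces one of two kinds of instances.

- With probability $\rho$ it produces the *query* $(j,a,\tau_{j,a})$. If $i=j$, the output is $z_a$. If $i\ne j$, the output is $1$ exactly when $i$ carries $(r,l)$ and $u_{r,m}\ge\tau_{j,a}$.
- Otherwise it produces a *padding* instance $(a,y)$. Here $y_j=0$, and the other $y_i$ are independent Bernoulli variables of mean $\rho/(1-\rho)$. The output is $1$ exactly when $y_i=1$ and $z_a=1$.

Draw $z^{(1)},\dots,z^{(n)}$ independently and uniformly, and set
$$\theta_a=\sum_{i\le n}2^{-i}[\![z_a^{(i)}=1]\!],\qquad \tau_{j,a}=2^{-j}+\sum_{i<j}2^{-i}[\![z_a^{(i)}=1]\!].$$
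Then $\theta_a\ge\tau_{j,a}$ if and only if $z_a^{(j)}=1$. The targets are $h_j^*=(j,z^{(j)},u^{(j)})$ with $u^{(j)}_{r,m}=\theta_{(r,\kappa_j(r),m)}$.

2\. *VC-dimension.* Take any $3|A|=3tws$ instances and fix $(i,z)$. The output on each instance depends on $u$ through at most one comparison, which involves one of its $ts$ entries. By the AM–GM inequality, varying $u$ gives at most $(1+3w)^{ts}<2^{|A|}$ labelings. There are $n2^{|A|}\le2^{2|A|}$ pairs $(i,z)$, so the instances are not shattered. Hence $\mathrm{VC}(\mathcal H)<3|A|\le d$.

3\. *Discrepancy.* Modify each hypothesis to output $-1$ on all queries whose first entry differs from its index. Under every $D_j$, this changes it on mass at most $\rho/w$.

Two modified hypotheses with the same index have distance $\rho$ times the fraction of coordinates with $z_a\ne z'_a$, for every $j$. For different indices, the probability that each outputs $1$ does not depend on $j$, and the probability that both do lies in $[0,2\rho^2]$. So the discrepancy is at most $4\rho/w+4\rho^2\le C\epsilon/k$.

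4\. *Effective dimension.* In a subsequence of length $k+1$, let $P$ be the first $p$ indices, let $j$ be the next one, and choose $i_0\in P$. Consider
$$g=\mathrm{sign}\Big(\sum_{i\in P}h_i^*-(p-3)h_{i_0}^*\Big).$$
This vote is $-1$ if at most one voter outputs $1$. It is $1$ if at least two do and $h_{i_0}^*=-1$.

Padding instances of $D_j$ have label $-1$. They contribute error at most $\binom p2(2\rho)^2\le\alpha\rho$, because $\epsilon\le c/k^2$.

On a query, the carriers output the correct label and the other voters output $-1$. So $g$ errs only if $i_0$ carries the slot or $n_P(r,l)<2$. By Lemma 1, these events have conditional probability at most $1/w+2\alpha/(1-\beta)\le5\alpha$. Thus $d_{D_j}(g,h_j^*)\le6\alpha\rho\le\gamma$.

5\. *Sample complexity.* The marginals $D_1,\dots,D_j$ and the labels in earlier tasks depend only on $z^{(1)},\dots,z^{(j-1)}$. The queries of task $j$ are labeled by the independent signs $z_a^{(j)}$. Lemma 5 with $m=|A|\ge d/6$ completes the proof. ∎

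## 6 Conclusion

We have shown that two features of the guarantee of Pentina and Urner are necessary in the worst case, within the stated parameter ranges. The quadratic dependence on the effective dimension is the cost of discarding data, and it persists with far more memory than their algorithm uses. For small $\epsilon$, their discrepancy condition is within a constant factor of the point where transfer can fail for every learner.

Our classes are designed for these bounds, and familiar classes such as halfspaces may behave better. The quadratic lower bound also uses changing marginals and a positive tolerance $\gamma$, so we do not settle the cases of a single common marginal or of $\gamma=0$. Finally, we determined the value of a buffer of intermediate size only on our own hard sequences. Its worst-case value over all classes remains to be found.
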